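\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\lt}{\tilde\lambda}
\newcommand{\Vf}{V^{\mathrm{full}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Steering Social Activity From Partial Observations:\\ Near-Optimal Filtering, Hardness and Exact Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The optimal feedback algorithm for increasing activity in a social network needs to see the actions of every user, whereas a campaign usually sees only some of them. How well can one steer a network that is partly hidden?

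We study this question for quadratic activity maximization with known parameters. Our main result concerns subcritical Hawkes networks with an exponential kernel, comparable constant base intensities, and a reward small enough to keep the controlled network subcritical. We prove that a Kalman filter followed by the full-information controller is nearly optimal among \emph{all} policies. Its loss relative to full information is within a factor $1+O(\kappa)$ of the smallest possible, where $\kappa$, the ratio of the largest influence to the smallest base intensity, is assumed bounded. The guarantee is uniform in the number of users, the horizon and the set of observed users. Next we allow strong influences and time-varying base intensities. Under the learning with errors assumption, no efficient policy can then guarantee an inverse polynomial fraction of the optimal reward. Finally, suppose that incentivized actions start independent, additive cascades that are observed separately. Under a second moment and a spectral condition, we find the exactly optimal policy for arbitrary cascade dynamics and observations.
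\end{abstract}

\section{Introduction}

A campaign that pays users to post can profit from watching the network, because an extra post may be worth more during a wave of activity. Zarezade et al.~\cite{steering,cheshire} made this precise. They modeled actions by a Hawkes process and took the intensities of the incentivized actions as the control. For a quadratic reward they showed that the optimal control, \textsc{Cheshire}, is affine in the users' current intensities. These intensities are computed from the past actions of all users. The authors note that sometimes only part of the actions is available, and they point to methods that fit the model to incomplete data. However, fitting the model does not settle the control problem. Even with known parameters, the intensities remain unknown.

For linear systems with Gaussian noise the answer is classical: estimate the state with a Kalman filter and act as if the estimate were exact~\cite{kalman,wonham}. Neither step is exact for a Hawkes network. The optimal filter is nonlinear and averages over all possible hidden histories. Moreover, each incentivized action starts a random cascade, so the control changes the quality of later estimates. This is known as a \emph{dual effect}~\cite{barshalom}.

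We prove three results. First, the classical recipe is nevertheless nearly optimal on subcritical networks with comparable base intensities and a moderate reward (Theorem~\ref{thm:main}, under Assumption~\ref{ass}). Its loss relative to full information is within a constant factor of that of the best policy, however nonlinear or expensive. The factor tends to one as ties become weak or traffic becomes heavy, uniformly in the size of the network and in the horizon. Second, some assumption of this kind is needed. If learning with errors is hard, there are networks with strong influences on which the observations suffice to earn almost the full-information reward, while efficient policies earn almost none of it (Theorem~\ref{thm:hard}). Third, a campaign that can recognize the responses to each of its own actions, for instance through tracking links, faces an exactly solvable problem (Theorem~\ref{thm:tag}). This last result needs independent, additive cascades with bounded second moments and a spectral condition, but no Hawkes structure.

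The positive results rest on two observations.
\begin{itemize}
\item[I.] Inserting one hidden action into a history changes its likelihood by a factor that does not involve the policy. From this factor we build a random variable that is orthogonal to everything the controller knows and yet close to the error of the Kalman filter. It gives a lower bound for all policies at once.
\item[II.] When cascades are observed separately, they stay independent under the posterior, even if they were launched adaptively. The dual effect is then linear in the control, and it can be priced in advance.
\end{itemize}

\subsection{Related Work}

Activity shaping in Hawkes networks was introduced by Farajtabar et al.~\cite{shaping} with open-loop controls. Later work added feedback in stages~\cite{multistage} and in continuous time~\cite{steering,cheshire}, assuming that all actions are observed. Work on Hawkes processes with missing events has concentrated on fitting parameters~\cite{xu} and on sampling the missing events~\cite{shelton,mei}. We know of no earlier guarantee against the optimal policy for a Hawkes network with hidden users.

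In control theory, Rhodes and Snyder~\cite{rhodes} proved a separation theorem for a Gaussian state seen through a point process. Kushner and Runggaldier~\cite{kushner} showed that the filter of a Gaussian limit is asymptotically optimal within restricted classes of estimators. Such restrictions matter, since a nonlinear filter can beat the Kalman filter even in the limit~\cite{goggin}. Our bound is non-asymptotic and does not restrict the competitor. Its proof follows the pattern of Bayesian Cram\'er--Rao bounds~\cite{bobrovsky}, with differentiation replaced by the point-insertion identity of Georgii, Nguyen and Zessin~\cite{nguyen}.

Acting on forecasts is optimal in quadratic problems whose noise does not depend on the control~\cite{simon}, and resolvent formulas are available for general memory kernels~\cite{abijaber}. Our feedback gains in Section~\ref{sec:tag} are of this type. The new part there is the exact treatment of the dual effect, which is rarely possible; see~\cite{sternby} for an early example. Finally, cryptographic assumptions have been used to show that statistical inference is hard~\cite{bruna,gupta}. We show that linear Hawkes dynamics are enough to carry such a construction.

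\section{Preliminaries}

We first fix notation, then recall the controlled Hawkes model of~\cite{steering} and add hidden users to it.

\subsection{Notation}

There are $n$ users and a horizon $T$. Let $\X=[n]\times[0,T]$. For $x=(i,t)\in\X$ we write $t_x=t$ and $f(x)=f_i(t)$, and $y<x$ means $t_y<t_x$. An integral over $\X$ sums over users and integrates over time. The norm and inner product of $L^2(\X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Euclidean and spectral norms are $|\cdot|$. For a matrix $B$, let $|B|_*$ be the largest absolute row or column sum. This norm is submultiplicative, and $|B|\le|B|_*$.

\subsection{Organic and Incentivized Actions}

The counting processes $N(t)$ and $P(t)$ record organic and incentivized actions. The intensity of $P$ is the control $u(t)\ge0$. The intensity of $N$ is
\begin{equation}\label{eq:hawkes}
\lambda(t)=\mu(t)+\int_{[0,t)}e^{-(t-s)}\big(B\,dN(s)+C\,dP(s)\big).
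\end{equation}
Here $\mu\ge0$ is a bounded base intensity, and $B$ and $C$ are influence matrices with nonnegative entries. A zero column of $C$ describes a user who cannot be usefully incentivized. We have chosen the unit of time so that the kernel decays at rate one. Given a symmetric matrix $Q$ with nonnegative entries, the reward is
\begin{equation}\label{eq:reward}
R(u)=\tfrac12\,\E\big[\langle\lambda,Q\lambda\rangle-\|u\|^2\big].
\end{equation}
This is the objective of~\cite{steering} with its sign reversed, unit control costs and no terminal term.

\subsection{Observations and Policies}

The controller sees the organic actions of a set $\mathcal O\subseteq[n]$ of users. Let $\Pi$ be the diagonal projection onto these coordinates. At time $t$ the controller knows the observed actions before $t$, its own actions before $t$, and an independent random seed. We denote this information by $\G_t$. A \emph{policy} chooses $u(t)\ge0$ as a measurable function of it, with $\E\|u\|^2<\infty$.

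Let $V^*$ be the supremum of $R$ over policies, and let $\Vf$ be the same supremum when $\mathcal O=[n]$. The \emph{loss} of a policy is
\[
\Delta(u)=\Vf-R(u).
\]
Under any policy, Gronwall's inequality gives $\sup_t\E|\lambda(t)|^2<\infty$. The processes $dM=dN-\lambda\,dt$ and $dW=dP-u\,dt$ are orthogonal martingales. For predictable $f$ we have the isometry $\E(\int f\,dM)^2=\E\int f^2\lambda$ whenever the right side is finite.

\section{A Tractable Problem: Subcritical Networks}

In this section we combine \textsc{Cheshire} with a linear filter and compare the result with every other policy.

\subsection{Problem Formulation}

Our goal is to minimize $\Delta(u)$ on the following class of networks.

\begin{assumption}\label{ass}
There are numbers $\rho<1$, $L\ge1$, $\Lambda>0$ and $0<\kappa\le L$ such that:
\begin{enumerate}
\item[(i)] $|B|_*+|Q|_*^{1/2}\le\rho$ and $|C|_*\le1$;
\item[(ii)] $\mu$ is constant in time and $\Lambda\le\mu_i\le L\Lambda$ for all $i$;
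\item[(iii)] every entry of $B$ and $C$ is at most $\kappa\Lambda$.
\end{enumerate}
\end{assumption}

Condition (i) keeps the network subcritical under the full-information control. It is close to necessary already for one user with $C=1$ and $Q>0$: Eq.~\eqref{eq:H} below is then solvable for all horizons exactly when $B+\sqrt Q\le1$. The parameter $\kappa$ measures how much one action can change a user's intensity, relative to its base level. By (i), condition (iii) holds with $\kappa=1/\Lambda$ whenever $\Lambda\ge1/L$. If all entries of $B$ and $C$ are at most $1/d$, it holds with $\kappa=1/(d\Lambda)$.

In this section and its proofs, $a\lesssim b$ means $a\le cb$ with $c$ depending only on $\rho$ and $L$. The letters $c,c'$ denote positive constants of this kind.

\subsection{Stochastic Optimal Control Algorithm}

\xhdr{The full-information control}
Put $A=B-I$. Define $H$ and $h$ by $H(T)=0$, $h(T)=0$ and
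\begin{align}
-\dot H&=A^\top H+HA+F^\top F+Q, & F&=C^\top H,\label{eq:H}\\
-\dot h&=A^\top h+H\mu+\tfrac12\diag(B^\top HB)+F^\top b, & b&=C^\top h+\tfrac12\diag(C^\top HC).\label{eq:h}
\end{align}
\textsc{Cheshire} is the control $b+F\lambda$. Under it, the mean intensity solves
\begin{equation}\label{eq:mean}
\dot{\lb}=\mu+Cb+(A+CF)\lb,\qquad \lb(0)=\mu.
\end{equation}
The next lemma restates the optimality of \textsc{Cheshire} as an identity and adds uniform bounds (proven in Appendix~\ref{app:full}).

\begin{lemma}\label{lem:full}
Under Assumption~\ref{ass}, Eqs.~\eqref{eq:H}--\eqref{eq:mean} have solutions on $[0,T]$ with nonnegative entries. They satisfy $|F|_*\le1$, $|B+CF|_*\le\rho$, $b_i\lesssim\Lambda$ and $\Lambda\le\lb_i\lesssim\Lambda$. For every policy,
\[
\Delta(u)=\tfrac12\,\E\|u-b-F\lambda\|^2 .
\]
\end{lemma}

\xhdr{The filter}
Let $D(t)$ be the diagonal matrix with entries $\lb_i(t)$. We use the Kalman--Bucy filter that would be exact if $dM$ were Gaussian noise with covariance $D\,dt$:
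\begin{align}
\dot\Sigma&=(A-K)\Sigma+\Sigma(A-K)^\top+(B-K)D(B-K)^\top, & K&=(B+\Sigma D^{-1})\Pi,\label{eq:Sigma}\\
d\lt&=(\mu+A\lt)\,dt+C\,dP+K\,(dN-\lt\,dt),\label{eq:filter}
\end{align}
with $\Sigma(0)=0$ and $\lt(0)=\mu$. Like $\lambda$, the estimate $\lt$ is taken to be left-continuous. Since $K=K\Pi$, it uses only observed actions. Our policy is
\[
u^{\mathrm K}(t)=\big[b(t)+F(t)\lt(t)\big]_+ .
\]
Algorithm~\ref{alg} summarizes it. All its coefficients are computed off-line, and its state is one vector in $\R^n$.

\begin{algorithm}[t]
\caption{\textsc{Cheshire} with a Kalman filter}\label{alg}
\begin{algorithmic}[1]
\STATE Solve Eqs.~\eqref{eq:H} and~\eqref{eq:h} backward, then Eqs.~\eqref{eq:mean} and~\eqref{eq:Sigma} forward. Set $\lt\gets\mu$.
\WHILE{$t<T$}
\STATE Evolve $\dot{\lt}=\mu+(A-K)\lt$ and sample incentivized actions with intensity $[b+F\lt]_+$.
\STATE When user $i$ is incentivized, add column $i$ of $C$ to $\lt$.
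\STATE When an observed user $j$ acts organically, add column $j$ of $K(t)$ to $\lt$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The filter can be run alongside any policy. Let $\Theta(t,s)$ be the transition matrix of $A-K$. Since $d\lambda=(\mu+A\lambda)\,dt+B\,dM+C\,dP$, the error is always
\begin{equation}\label{eq:err}
\lambda(t)-\lt(t)=\int_{[0,t)}\Theta(t,s)\,(B-K(s))\,dM(s).
\end{equation}
Its coefficients obey bounds that are free of $n$ and $T$ (proven in Appendix~\ref{app:filter}).

\begin{lemma}\label{lem:filter}
Under Assumption~\ref{ass}, Eq.~\eqref{eq:Sigma} has a positive semidefinite solution on $[0,T]$, with $|\Sigma|\lesssim\Lambda$ and $\Sigma_{jj}\lesssim\kappa\Lambda^2$. Every column of $B-K$ has squared norm $\lesssim\kappa\Lambda$, and $|\Theta(t,s)|\lesssim e^{-c(t-s)}$ for $s\le t$.
\end{lemma}

\xhdr{A lower bound for all policies}
A competing policy may process the observations nonlinearly, and it may steer the network to make them more informative. The key lemma limits both advantages (proven in Appendix~\ref{app:score}).

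\begin{lemma}\label{lem:score}
Let Assumption~\ref{ass} hold. Fix any policy, a time $t$ and $f\in\R^n$. Put
\[
X=f^\top(\lambda(t)-\lt(t)),\qquad v=f^\top\Sigma(t)f,\qquad \gamma(s)=(B-K(s))^\top\Theta(t,s)^\top f\quad(s<t),
\]
and $\gamma(s)=0$ for $s\ge t$. Then $v=\int\gamma^2\lb$, and there is a random variable $S$ such that
\begin{enumerate}
\item[(a)] $\E[S\mid\G_t]=0$;
\item[(b)] $\E[XS]=v$ and $\E S^2\lesssim v$;
\item[(c)] $\E(X-S)^2\lesssim\kappa v+\Lambda^{-1}\int\gamma(y)^2\,\E\big(\lambda(y)-\lb(y)\big)^2\,dy$.
\end{enumerate}
\end{lemma}

By (a) and (b), no policy can estimate $f^\top\lambda(t)$ with mean squared error below a constant multiple of $v$. By (a) and (c), a nonlinear correction gains little when $\kappa$ is small, unless the policy drives $\lambda$ far from $\lb$. Lemma~\ref{lem:full} shows that doing so is itself costly. This leads to our main theorem (proven in Appendix~\ref{app:main}).

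\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and put $\Delta_0=\frac12\int_0^T\tr(F\Sigma F^\top)\,dt$. There is a constant $c$, depending only on $\rho$ and $L$, such that for every $n$, $T$, $\mathcal O$ and every policy $u$,
\[
\Delta(u^{\mathrm K})\le(1+c\kappa)\,\Delta_0\qquad\text{and}\qquad\Delta_0\le(1+c\kappa)\,\Delta(u).
\]
In particular, $\Delta(u^{\mathrm K})\le(1+c\kappa)^2\,(\Vf-V^*)$.
\end{theorem}

Thus the price $\Vf-V^*$ of not seeing the hidden users is determined, up to a factor $1+O(\kappa)$, by two matrix Riccati equations. The same argument gives a statement about filtering alone.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $Q=0$, and let $u=0$. For every $t$, every $f\in\R^n$ and every $\G_t$-measurable estimator $\hat Y$,
\[
\E\big(f^\top\lambda(t)-f^\top\lt(t)\big)^2\le(1+c\kappa)\,\E\big(f^\top\lambda(t)-\hat Y\big)^2 .
\]
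\end{corollary}

\section{An Intractable Problem: Strong Influence}

In this section we show that, without Assumption~\ref{ass}, one should not expect any efficient algorithm to have a guarantee like that of Theorem~\ref{thm:main}.

\subsection{Problem Formulation}

An \emph{efficient policy} is a randomized polynomial-time algorithm. Given the instance, a time $t$ and the observed actions before $t$, it runs the controller up to $t$, including its own incentivized actions, and returns $u(t)$. Times are represented with polynomially many bits. We use the standard decisional learning with errors assumption.

\begin{assumption}[LWE]\label{lwe}
Let $m$, $\theta\ge k$ and a prime $q$ be polynomially bounded, efficiently computable functions of $k$. Let $\chi$ be the law of a centered Gaussian of variance $\theta$, rounded to the nearest integer. Draw $\mathsf A\in\mathbb Z_q^{m\times k}$ uniformly, $s\sim\chi^k$ and $e\sim\chi^m$. No randomized polynomial-time algorithm distinguishes $(\mathsf A,\mathsf As+e\bmod q)$ from a uniform pair with non-negligible advantage.
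\end{assumption}

This assumption follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors~\cite{regev,applebaum}.

\subsection{Hardness Result}

When influences are strong, the activity of an observed user reveals an integer combination of hidden action counts almost exactly. We choose these combinations so that the observed activity is an encryption of one rare hidden action, and incentives pay off only if that action took place (proven in Appendix~\ref{app:hard}).

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{lwe} hold and fix an integer $r\ge1$. For every efficient policy $u$ there are instances of Eqs.~\eqref{eq:hawkes} and~\eqref{eq:reward}, with $n$ arbitrarily large and $0<\Vf<\infty$, such that
\[
V^*\ge(1-n^{-r})\,\Vf\qquad\text{and}\qquad R(u)\le n^{-r}\,\Vf .
\]
In these instances $T=1$, $\mu$ is piecewise constant, $B^2=0$, and $C$ has one nonzero entry. All parameters are ratios of integers of size $n^{O(r)}$.
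\end{theorem}

Hence neither the reward nor the loss can be approximated within a polynomial factor, although the dynamics are linear and the reward is quadratic.

\section{An Exactly Solvable Problem: Tagged Cascades}\label{sec:tag}

In this section the controller can tell which of its observations stem from which of its own actions. In return we drop the Hawkes model and obtain the exact optimum.

\subsection{Problem Formulation}

Let $\xi_0,\xi_1,\dots$ be independent, identically distributed seeds. Without incentives, activity follows a nonnegative profile $a_0=a_0(\xi_0)\in L^2(\X)$. The $j$-th incentivized action, placed at $x_j$, starts a cascade with a nonnegative profile $a_j=a(x_j,\xi_j)\in L^2(\X)$. The reward is given by Eq.~\eqref{eq:reward} with
\[
\lambda=a_0+\sum_{j\ge1}a_j .
\]
We write $a_x=a(x,\xi)$ for a generic cascade started at $x$. We assume $\E\|a_0\|^2<\infty$ and $\sup_x\E\|a_x\|^2<\infty$.

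At time $t$ the controller holds a \emph{report} $Y_t^0(\xi_0)$ on the organic activity and a report $Y_t(x_j,\xi_j)$ on each cascade started before $t$. Reports take values in a standard Borel space, all maps are measurable, and each report determines its own earlier values. Policies are defined as before, with the reports in place of the observed actions.

By the cluster representation~\cite{oakes}, this model contains Hawkes networks with any kernel that meets the moment condition. It also allows saturation or thresholds within a cascade. Reports may omit users, subsample actions, or arrive late and with noise.

\subsection{Stochastic Optimal Control Algorithm}

Let $m_x=\E a_x$, and let $\mathsf T_tu=\int_{t_x>t}u(x)\,m_x\,dx$ be the mean response to the incentives after time $t$. Put $G_t=\mathsf T_t^*Q\mathsf T_t$. When $\|G_0\|<1$, define
\[
Q_t=Q+Q\mathsf T_t(I-G_t)^{-1}\mathsf T_t^*Q,\qquad k_x=Q_{t_x}m_x .
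\]
The profiles $k_x$ will be the feedback gains. They satisfy a Riccati equation (proven in Appendix~\ref{app:taglem}).

\begin{lemma}\label{lem:ric}
If $\|G_0\|<1$, then $k_x\ge0$, $\sup_x\|k_x\|<\infty$, and $Q_t=Q+\int_{t_y>t}k_y\otimes k_y\,dy$.
\end{lemma}

For $y>x$, let $p_x(y)=\E[\langle k_y,a_x\rangle\mid Y_{t_y}(x,\xi)]$. This forecast concerns a single cascade and uses only its own report. Let $p_j(y)$ be its value for the $j$-th cascade, and define $p_0(y)$ from the organic report in the same way. Denote the mean squared errors of $p_x(y)$ and $p_0(y)$ by $\varepsilon(x,y)$ and $\varepsilon_0(y)$. Finally, put
\[
z(y)=\Big\langle k_y,\ a_0+\sum_{x_j<y}a_j\Big\rangle,\qquad \hat z(y)=p_0(y)+\sum_{x_j<y}p_j(y).
\]
The next lemma shows that the dual effect is linear (proven in Appendix~\ref{app:taglem}).

\begin{lemma}\label{lem:post}
Let $\|G_0\|<1$. Under every policy, $\E[z(y)\mid\G_{t_y}]=\hat z(y)$ and
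\[
\E\big(z(y)-\hat z(y)\big)^2=\varepsilon_0(y)+\E\int_{x<y}\varepsilon(x,y)\,u(x)\,dx .
\]
\end{lemma}

We can therefore absorb it into a deterministic offset. Let $g$ solve the Volterra equation
\begin{equation}\label{eq:g}
g(x)=\nu(x)+\int_{y>x}\langle k_y,m_x\rangle\,g(y)\,dy,\qquad
\nu(x)=\tfrac12\E\langle a_x,Qa_x\rangle+\tfrac12\int_{y>x}\E\,p_x(y)^2\,dy .
\end{equation}
Its data are bounded and nonnegative, so it has a unique bounded solution, and $g\ge0$. The optimal policy follows (proven in Appendix~\ref{app:tag}).

\begin{theorem}\label{thm:tag}
In the model of this section, if $\|G_0\|<1$, then
\[
u^*(y)=g(y)+p_0(y)+\sum_{x_j<y}p_j(y)
\]
is an optimal policy, and every policy satisfies $R(u)=V^*-\frac12\E\|u-g-\hat z\|^2$. If $\|G_0\|>1$, then $V^*=\infty$.
\end{theorem}

The optimal policy can be sampled by superposition: each cascade triggers new incentives at a rate that depends only on its own report. The gains $k_x$ do not depend on what is observed. The offset $g$ does, through the last term of Eq.~\eqref{eq:g}, which is a bonus for users whose cascades are predictable. By Jensen's inequality, finer reports give an offset $g'\ge g$. A controller that takes the rule for the finer reports and substitutes its own conditional means therefore overspends, and loses exactly $\frac12\|g'-g\|^2$.

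\xhdr{Remark}
Theorem~\ref{thm:tag} reduces control to forecasting, but it does not make forecasting easy. In the instances of Theorem~\ref{thm:hard} the incentivized cascades are never observed, so Theorem~\ref{thm:tag} applies to them. The difficulty there lies in computing $p_0$.

\section{Conclusions}

We have shown that a linear filter is nearly optimal for steering a broad class of subcritical Hawkes networks with hidden users, that the general problem is intractable under LWE, and that tagged cascades lead to an exact solution.

Several questions remain. Our hard instances have very large row and column sums and some vanishing base intensities, and we do not locate the boundary between them and Assumption~\ref{ass}. Theorem~\ref{thm:main} is proved only for the exponential kernel, although the insertion argument is not specific to it. All our results take the parameters as known and the reward as quadratic, and we have not tested the algorithms on data.

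\appendix

\section{Proof of Lemma~\ref{lem:full}}\label{app:full}

Put $q=|Q|_*^{1/2}$ and $\alpha=1-\rho$. Eq.~\eqref{eq:H} is equivalent to
\[
H(t)=\int_t^Te^{-2(s-t)}\big(B^\top H+HB+HCC^\top H+Q\big)(s)\,ds .
\]
The right side preserves the set of continuous symmetric $H$ with nonnegative entries and $|H|_*\le q$, because $\frac12(2|B|_*q+2q^2)\le q$. Picard iteration gives a solution in this set. Hence $|F|_*\le q\le1$ and $|B+CF|_*\le\rho$. The transition matrix $U(t,s)$ of $A+CF$ therefore has nonnegative entries, and
\begin{equation}\label{eq:U}
|U(t,s)|_*\le e^{-\alpha(t-s)} .
\end{equation}
Eq.~\eqref{eq:h} reads
\[
-\dot h=(A+CF)^\top h+H\mu+\tfrac12\diag(B^\top HB)+\tfrac12F^\top\diag(C^\top HC).
\]
Both diagonals have entries in $[0,\kappa\Lambda]$. By Eq.~\eqref{eq:U}, the vectors $h$, $b$ and $\lb$ are nonnegative with entries $\lesssim\Lambda$. Also $\dot{\lb}\ge\mu-\lb$, so $\lb\ge\mu$.

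Now let $J=\frac12\lambda^\top H\lambda+h^\top\lambda$. Between actions, $\dot\lambda=\mu-\lambda$. An organic action of user $j$ raises $J$ by the $j$-th entry of $B^\top(H\lambda+h)+\frac12\diag(B^\top HB)$. An incentivized one raises it by the $j$-th entry of $b+F\lambda$. By Eqs.~\eqref{eq:H} and~\eqref{eq:h}, the drift of $J$ plus the running reward equals
\[
\mu^\top h+\tfrac12|b|^2-\tfrac12|u-b-F\lambda|^2 .
\]
All compensators are integrable because $\E\|\lambda\|^2+\E\|u\|^2<\infty$. Since $J(T)=0$, the reward $R(u)$ is a constant minus $\frac12\E\|u-b-F\lambda\|^2$.

With full information, $b+F\lambda$ is a policy. Indeed, it is nonnegative and bounded by an affine function of the number of past actions, so comparison with a linear birth process gives finite moments. The constant is therefore $\Vf$. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Put $B_0=B(I-\Pi)$, $A_0=B_0-I$ and $E=D^{-1}\Pi$. Then $A-K=A_0-\Sigma E$ and $B-K=B_0-\Sigma E$. Since $B_0DE=0$, Eq.~\eqref{eq:Sigma} becomes
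\[
\dot\Sigma=A_0\Sigma+\Sigma A_0^\top+B_0DB_0^\top-\Sigma E\Sigma .
\]
As long as the solution exists, the original form gives $\Sigma\succeq0$, and the new form gives
\[
\Sigma(t)\preceq\int_0^te^{A_0(t-s)}B_0D(s)B_0^\top e^{A_0^\top(t-s)}\,ds .
\]
So the solution exists on $[0,T]$. The matrix $e^{A_0\tau}B_0$ has entries in $[0,\kappa\Lambda]$, and $|e^{A_0\tau}B_0|_*\le e^{-\alpha\tau}$. This yields $|\Sigma|\lesssim\Lambda$ and $\Sigma_{jj}\lesssim\kappa\Lambda^2$.

For a hidden user $j$, column $j$ of $B-K$ is column $j$ of $B$, whose squared norm is at most $\kappa\Lambda$. For an observed user its squared norm is $(\Sigma^2)_{jj}/\lb_j^2\le|\Sigma|\,\Sigma_{jj}/\Lambda^2\lesssim\kappa\Lambda$.

For stability, let $\Omega=\Sigma+\alpha\Lambda I$. Using $E\preceq I/\Lambda$ and $A_0+A_0^\top\preceq-2\alpha I$, we get
\begin{align*}
\dot\Omega-(A-K)\Omega-\Omega(A-K)^\top
&=B_0DB_0^\top+\Omega E\Omega-\alpha^2\Lambda^2E-\alpha\Lambda(A_0+A_0^\top)\\
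&\succeq\alpha^2\Lambda I .
\end{align*}
Along a solution of $\dot e=(A-K)e$, it follows that $\frac{d}{dt}\,e^\top\Omega^{-1}e\le-\alpha^2\Lambda|\Omega^{-1}e|^2$. Since $\alpha\Lambda I\preceq\Omega\preceq c\Lambda I$, the solution decays exponentially, with constants depending only on $\rho$ and $L$. \qed

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

All integrals below are over times before $t$. Eq.~\eqref{eq:err} gives $X=\int\gamma\,dM$. Variation of constants in Eq.~\eqref{eq:Sigma} gives $v=\int\gamma^2\lb$. For $e=(j,s)$ and $y=(i,s')$, let $\phi(y,e)=B_{ij}\exp(s-s')$ if $e<y$, and $0$ otherwise. The integral operator $\Phi$ with kernel $\phi$ has norm at most one on $L^2(\X)$.

\xhdr{Step 1: a weight on the hidden users}
Let $p(s)=\Theta(t,s)^\top f$, so that $\dot p=-(A-K)^\top p$. Put $r=\Sigma p$ and $w=r+D\gamma$. By the definition of $K$,
\[
\Pi w=\Pi\big(\Sigma+DB^\top-DK^\top\big)p=0 .
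\]
So $w$ is supported on the hidden users, and $Kw=0$. Eq.~\eqref{eq:Sigma} now gives
\[
\dot r=(A-K)r+(B-K)D\gamma=Ar+BD\gamma=-r+Bw,\qquad r(0)=0 .
\]
The last expression shows that $r=\Phi w$. The one before it shows, by Young's inequality, that $\|r\|\le\alpha^{-1}\|\lb\gamma\|$. Thus
\begin{equation}\label{eq:w}
w-\Phi w=\lb\gamma,\qquad\|w\|^2\lesssim\|\lb\gamma\|^2\lesssim\Lambda v .
\end{equation}

\xhdr{Step 2: inserting a hidden action}
Condition on the seed of the policy. With respect to a unit-rate Poisson process, the configuration $(N,P)$ on $[0,t)$ has density proportional to
\[
\prod_{y\in N}\lambda(y)\ \prod_{y\in P}u(y)\ \exp\Big(-\int(\lambda+u)\Big);
\]
see~\cite[Section~7.3]{daley}. Add a hidden action $e$ to the configuration. This leaves $u$ unchanged, and it raises $\lambda(y)$ by $\phi(y,e)$. So the density is multiplied by $\lambda(e)Z_e(t)$, where
\[
Z_e(s)=\prod_{y\in N,\ t_y<s}\Big(1+\frac{\phi(y,e)}{\lambda(y)}\Big)\exp\Big(-\int_{t_y<s}\phi(y,e)\,dy\Big).
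\]
The Mecke formula~\cite[Theorem~4.1]{last} states that a unit-rate Poisson process $\omega$ satisfies $\E\sum_{e\in\omega}\psi(e,\omega)=\int\E\,\psi(e,\omega\cup\{e\})\,de$ for $\psi\ge0$. Let $Y\ge0$ be a bounded function of the observed and incentivized actions. Adding $e$ changes neither $Y$ nor $\lambda(e)$. Apply the formula to the density times $Yw_\pm(e)/\lambda(e)$ and subtract. This gives $\E[YS]=0$ for
\[
S=\sum_{e\in N}\frac{w(e)}{\lambda(e)}-\int w(e)\,Z_e(t)\,de .
\]
Both terms are integrable, since $w$ is bounded and $\lambda\ge\Lambda$. This proves (a).

\xhdr{Step 3: moments}
The process $Z_e$ solves $Z_e(s)=1+\int_{t_y<s}Z_e(t_y)\,\phi(y,e)\lambda(y)^{-1}\,dM(y)$. We have $\lambda\ge\Lambda$ and $\int\phi(y,e)^2\,dy\le\kappa\Lambda$. The isometry, localization and Gronwall's inequality show that $Z_e$ is a square-integrable martingale, with
\[
\E Z_e(s)=1,\qquad\E(Z_e(s)-1)^2\le\exp(\kappa)-1\lesssim\kappa .
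\]
Let $\zeta(y)=\int\phi(y,e)\,w(e)\,(Z_e(t_y)-1)\,de$. This process is predictable and has mean zero. By Minkowski's inequality and Eq.~\eqref{eq:w},
\[
\E\|\zeta\|^2\lesssim\kappa\,\big\|\Phi|w|\big\|^2\lesssim\kappa\Lambda v .
\]
Substitute the equation for $Z_e$ into $S$, exchange the pathwise integrals, and use Eq.~\eqref{eq:w}. We obtain
\[
S=\int\frac{\lb\gamma-\zeta}{\lambda}\,dM,\qquad X-S=\int\frac{\gamma(\lambda-\lb)+\zeta}{\lambda}\,dM .
\]
The isometry gives $\E[XS]=\E\int\gamma(\lb\gamma-\zeta)=v$ and $\E S^2\le\Lambda^{-1}\E\|\lb\gamma-\zeta\|^2\lesssim v$, which is (b). It also gives $\E(X-S)^2\le2\Lambda^{-1}\big(\E\|\gamma(\lambda-\lb)\|^2+\E\|\zeta\|^2\big)$, which is (c). \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

Fix a policy and run the filter alongside it. Define
\[
\delta=u-b-F\lambda,\qquad\eta=u-b-F\lt,\qquad X=F(\lambda-\lt).
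\]
Then $\delta=\eta-X$, the variable $\eta(x)$ is $\G_{t_x}$-measurable, and $\E\delta=\E\eta$ by Eq.~\eqref{eq:err}. Put $\ell=\E\|\delta\|^2=2\Delta(u)$ and $\ell_0=2\Delta_0$.

For $x=(i,t)$, let $f_x$ be row $i$ of $F(t)$, and let $\gamma_x,v_x,S_x$ be the objects that Lemma~\ref{lem:score} attaches to $t$ and $f_x$. Put $\sigma(y)=\int\gamma_x(y)^2\,dx$. Lemmas~\ref{lem:filter} and~\ref{lem:score} and the isometry give
\begin{equation}\label{eq:sigma}
\sigma\lesssim\kappa\Lambda,\qquad\int\sigma\lb=\int v_x\,dx=\ell_0,\qquad\|\sigma\|^2\lesssim\kappa\ell_0,\qquad\E\|X\|^2=\int\sigma\,\E\lambda .
\end{equation}
Subtracting Eq.~\eqref{eq:mean} from the dynamics of $\lambda$ gives
\begin{equation}\label{eq:dev}
\lambda(t)-\lb(t)=\int_{[0,t)}U(t,s)\big(C\delta\,ds+B\,dM+C\,dW\big).
\end{equation}
By Eq.~\eqref{eq:U}, the map $\delta\mapsto\int U(\cdot,s)\,C\delta(s)\,ds$ has norm at most $1/\alpha$ on both $L^2(\X)$ and $L^\infty(\X)$. The same holds with $B$ in place of $C$. In particular $\|\E\lambda-\lb\|\lesssim\|\E\delta\|$.

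\xhdr{Step 1: a constant factor}
For almost every $x$, parts (a) and (b) of Lemma~\ref{lem:score} give
\[
v_x=-\E[\delta(x)S_x]\lesssim\big(v_x\,\E\delta(x)^2\big)^{1/2}.
\]
Hence $v_x\lesssim\E\delta(x)^2$, and integration gives $\ell_0\lesssim\ell$.

\xhdr{Step 2: fluctuations}
We claim that
\begin{equation}\label{eq:fluct}
\Lambda^{-1}\int\sigma\,\E(\lambda-\lb)^2\lesssim\kappa\ell .
\end{equation}
The drift term of Eq.~\eqref{eq:dev} contributes $\lesssim\kappa\ell$, because $\sigma\lesssim\kappa\Lambda$. The entries of $UB$ and $UC$ lie in $[0,\kappa\Lambda]$. So the martingale term has variance at most $\kappa\Lambda\,\beta(y)$ at $y$, where
\[
\beta(t)=\int_0^tU(t,s)\big(B\,\E\lambda(s)+C\,\E u(s)\big)\,ds .
\]
Since $\E u=b+F\,\E\lambda+\E\delta$, we can write $\beta=\beta_1+\beta_2$ with $\beta_1\lesssim\Lambda$ pointwise and $\|\beta_2\|\lesssim\sqrt\ell$. The martingale term therefore contributes $\lesssim\kappa(\ell_0+\|\sigma\|\sqrt\ell)$. This is $\lesssim\kappa\ell$ by Eq.~\eqref{eq:sigma} and Step 1.

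\xhdr{Step 3: the sharp lower bound}
By part (a) of Lemma~\ref{lem:score},
\[
2\,\E[\eta(x)X(x)]=2\,\E[\eta(x)(X(x)-S_x)]\le\tfrac12\E\eta(x)^2+2\,\E(X(x)-S_x)^2 .
\]
Apply part (c), integrate over $x$, and use Step 1 and Eq.~\eqref{eq:fluct}. This gives
\[
2\,\E\langle\eta,X\rangle\le\tfrac12\E\|\eta\|^2+c\kappa\ell .
\]
Next, by Eq.~\eqref{eq:sigma} and $\E\delta=\E\eta$,
\[
\E\|X\|^2=\ell_0+\langle\sigma,\E\lambda-\lb\rangle\ge\ell_0-c\,\|\sigma\|\,\|\E\eta\|\ge\ell_0-c'\kappa\ell-\tfrac12\E\|\eta\|^2 .
\]
Insert both estimates into $\ell=\E\|\eta\|^2-2\,\E\langle\eta,X\rangle+\E\|X\|^2$. We get $\ell\ge\ell_0-(c+c')\kappa\ell$, which is the second inequality of the theorem.

\xhdr{Step 4: the upper bound}
Now take $u=u^{\mathrm K}$. It is bounded by an affine function of the number of past actions, so it is a policy, and $\theta=\sup_y\E\lambda(y)/\lb(y)$ is finite.

Write $u^{\mathrm C}=b+F\lambda\ge0$. Then $\eta=(X-u^{\mathrm C})_+$ and $\delta=-\min(X,u^{\mathrm C})$. Hence $|\delta|\le|X|$ pointwise, and Eq.~\eqref{eq:sigma} gives $\ell\le\theta\ell_0$. It remains to bound $\theta$.

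Let $s_x\le1$ be the sum of the entries of $f_x$. Then $u^{\mathrm C}(x)\ge s_x\Lambda$. The isometry gives $\E(\lambda_j-\lt_j)^2\le\theta\,\Sigma_{jj}$, so $\E X(x)^2\lesssim s_x^2\,\theta\kappa\Lambda^2$ by Minkowski's inequality. If $s_x=0$ then $\eta(x)=0$. Otherwise $\eta(x)$ is at most $|X(x)|$ and also at most $X(x)^2/(4s_x\Lambda)$. Therefore
\[
0\le\E\eta(x)\lesssim\Lambda\min\big(\sqrt{\theta\kappa},\ \theta\kappa\big).
\]
Taking expectations in Eq.~\eqref{eq:dev} gives $\theta\le1+c\min(\sqrt{\theta\kappa},\theta\kappa)$. Since $\kappa\le L$, the first bound yields $\theta\lesssim1$. The second then yields $\theta\le1+c'\kappa$. \qed

\xhdr{Proof of Corollary~\ref{cor}}
Here $b=0$, $F=0$ and $\E\lambda=\lb$. In the notation of Lemma~\ref{lem:score}, $\E X^2=v$. As in Step 2, $\E(\lambda(y)-\lb(y))^2\lesssim\kappa\Lambda^2$, so $\E(X-S)^2\lesssim\kappa v$.

Let $\eta=\hat Y-f^\top\lt(t)$, and suppose that $m=\E(X-\eta)^2$ is finite. From $v=\E[(X-\eta)S]$ we get $v\lesssim m$. Moreover,
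\[
m=v-2\,\E[\eta(X-S)]+\E\eta^2\ge v-\E(X-S)^2\ge v-c\kappa m .
\]
This is the claim. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Notation is local to this appendix. For a large integer $k$, put $p=k^{-r-1}$, $m=k+1$ and $\theta=k^2p^{-4}$. Let $q$ be the least prime above $2(4\theta+1)^2$. Further put
\[
\Theta=\big(m(k+2)\theta p^{-2}\big)^2,\qquad Y=mq\big((k+2)\theta+\Theta\big),\qquad J=Yp^{-3},\qquad\tau=\frac{p^2}{JY}.
\]
Draw $\mathsf A\in\{0,\dots,q-1\}^{m\times k}$ and $a\in\{0,\dots,q-1\}^m$ uniformly.

\xhdr{The network}
There are $k+2m+1$ hidden sources. Nobody influences them. Their base intensities are constant on $[0,\tau]$ and zero afterwards, and are chosen so that their action counts are
\[
s\sim\mathrm{Poi}(\theta)^k,\qquad e\sim\mathrm{Poi}(\theta)^m,\qquad w\sim\mathrm{Poi}(\Theta)^m,\qquad z\sim\mathrm{Poi}(p).
\]
All other users have base intensity zero. There are $m$ observed users, whom the sources influence through the matrix $J\,[\,\mathsf A,\ I,\ qI,\ a\,]$. Put $y=\mathsf As+e+qw+za$, and note that $\sum_j\E y_j\le Y$ for every $(\mathsf A,a)$.

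There are two more hidden users, I and II. The source counted by $z$ influences I with weight one. The only nonzero entries of $C$ and $Q$ are $C_{\mathrm{II},\mathrm{II}}=Q_{\mathrm I,\mathrm{II}}=Q_{\mathrm{II},\mathrm I}=1$. In total $n=4k+6$, and $B^2=0$.

Incentivizing any user other than II only incurs cost, so we may treat $u$ as a scalar. The sources are unaffected by the control. Compensating $P$ therefore gives, for any observed set,
\begin{equation}\label{eq:Xi}
R(u)=\E\int_0^1\big(\Xi(t)u(t)-\tfrac12u(t)^2\big)\,dt,\qquad\Xi(t)=\int_t^1\lambda_{\mathrm I}(t')\exp(t-t')\,dt' .
\end{equation}
Let $h(t)=\int_t^1\exp(t-2t')\,dt'\le\frac12$ and $h_0=\frac12\int_0^1h^2>0$. Then $0\le\Xi(t)\le\exp(\tau)\,zh(t)$ for all $t$, and $\Xi(t)\ge zh(t)$ for $t\ge\tau$. Maximizing pointwise in Eq.~\eqref{eq:Xi} gives
\begin{equation}\label{eq:Vf}
\Vf\le h_0p+O(p^2).
\end{equation}

Call the observations \emph{ideal} if, given $y$, observed user $j$ is a Poisson process with intensity $Jy_j\exp(-t)$, independently of everything else. Given the source actions, the true and ideal intensities differ by at most $2\tau J\sum_jy_j$ in $L^1$. So the true and ideal observations can be coupled to agree except with probability $2p^2$.

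\xhdr{The observations determine $z$}
Call $(\mathsf A,a)$ \emph{good} if the map $(s,e,z)\mapsto\mathsf As+e+za\bmod q$ is injective on vectors with entries in $\{0,\dots,2\theta\}$. A collision requires a nonzero difference $(s',z')$, with entries of size at most $2\theta$, such that every entry of $\mathsf As'+z'a$ is congruent to an integer of size at most $2\theta$. For each such difference, $\mathsf As'+z'a$ is uniform modulo $q$. So the pair fails to be good with probability at most
\[
(4\theta+1)^{k+1}\big((4\theta+1)/q\big)^m\le2^{-m}.
\]

Fix a good pair. Divide each observed count on $[0,p)$ by $J(1-\exp(-p))$ and round. By Chebyshev's inequality and the coupling, the result equals $y$ except with probability $O(Y/(Jp))+2p^2=O(p^2)$. Some entry of $(s,e,z)$ exceeds $2\theta$ with probability $O(k/\theta)=O(p^2)$. So exhaustive search recovers $z$ at time $p$, except with probability $O(p^2)$.

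Use $u=h$ after time $p$ if the recovered value is positive, and $u=0$ otherwise. By Eq.~\eqref{eq:Xi},
\begin{equation}\label{eq:Vs}
V^*\ge h_0p-O(p^2).
\end{equation}

\xhdr{Efficient policies cannot use $z$}
Fix an efficient policy. Let $t$ be uniform on $[0,1]$, let $\bar u=\min(u(t),1)$, and put
\[
\psi=\mathbf 1\{z\le1\}\big(2h(t)z\bar u-\tfrac12\bar u^2\big)\in[-\tfrac12,\tfrac12].
\]
In Eq.~\eqref{eq:Xi}, bound $\Xi$ by $2zh$. The event $z\ge2$ contributes at most $\E[z^2;z\ge2]=O(p^2)$. When $z\le1$, replacing $u$ by $\bar u$ can only raise the integrand. Hence
\begin{equation}\label{eq:psi}
R(u)\le\E[\psi\mid\mathsf A,a]+O(p^2).
\end{equation}

We build a distinguisher. Given a challenge $(\mathsf A,v)$, it samples $a$, $z$ and $w$ and forms
\[
y'=\big((v+\theta\mathsf A\mathbf 1+\theta\mathbf 1+za)\bmod q\big)+qw .
\]
It generates ideal observations from $y'$, runs the policy, and accepts with probability $\frac12+\psi$. This takes polynomial time, up to negligible sampling errors.

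If $v$ is uniform, the instance and the observations are independent of $z$. So $\bar u$ is independent of $z$, and $\E\psi\le\E[p\bar u-\bar u^2/4]\le p^2$.

If $v$ is an LWE sample, we claim that $(\mathsf A,a,z,y')$ is within total variation distance $O(p^2)$ of $(\mathsf A,a,z,y)$. There are two differences between them.
\begin{itemize}
\item The vector $y'$ omits the carries $\lfloor(\mathsf As+e+za)_j/q\rfloor$, each of which has mean at most $(k+2)\theta$. By unimodality, shifting $\mathrm{Poi}(\Theta)$ by one moves it in total variation by its largest atom, which is at most $\Theta^{-1/2}$. So dropping all carries costs at most $m(k+2)\theta\,\Theta^{-1/2}=p^2$.
\item The entries of $s$ and $e$ are drawn from $\theta+\chi$ instead of $\mathrm{Poi}(\theta)$. These two laws are at total variation distance $O(\theta^{-1/2})$, by the discretized normal approximation~\cite[Chapter~7]{chen}. This costs $O(k\theta^{-1/2})=O(p^2)$.
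\end{itemize}

By Assumption~\ref{lwe}, the two acceptance probabilities differ by at most $p^2$ for large $k$. So $\E\psi\le O(p^2)$ in the true network, on average over $(\mathsf A,a)$. Since $|\psi|\le\frac12$ and bad pairs have probability at most $2^{-m}$, some good pair has $\E[\psi\mid\mathsf A,a]\le O(p^2)$. For this pair, Eqs.~\eqref{eq:Vf}--\eqref{eq:psi} give $V^*\ge(1-O(p))\Vf$ and $R(u)\le O(p)\,\Vf$. As $p=o(n^{-r})$, the theorem follows. \qed

\section{Proofs of Lemmas~\ref{lem:ric} and~\ref{lem:post}}\label{app:taglem}

\xhdr{Lemma~\ref{lem:ric}}
The operator $G_t$ is a compression of $G_0$, so $\|G_t\|\le\|G_0\|<1$. The Neumann series for $(I-G_t)^{-1}$ shows that $Q_t$ is symmetric, is bounded uniformly in $t$, and preserves nonnegativity. This gives the claims on $k_x$. Next,
\[
(I-\mathsf T_t\mathsf T_t^*Q)^{-1}=I+\mathsf T_t(I-G_t)^{-1}\mathsf T_t^*Q,\qquad\text{so}\qquad Q_t=Q\,(I-\mathsf T_t\mathsf T_t^*Q)^{-1}.
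\]
Since $\mathsf T_t\mathsf T_t^*=\int_{t_x>t}m_x\otimes m_x\,dx$, the map $t\mapsto Q_t$ is Lipschitz and differentiable almost everywhere. Differentiating the inverse gives
\[
\dot Q_t=-\sum_iQ_t\,(m_{(i,t)}\otimes m_{(i,t)})\,Q_t=-\sum_ik_{(i,t)}\otimes k_{(i,t)} .
\]
Integrate this and use $Q_T=Q$. \qed

\xhdr{Lemma~\ref{lem:post}}
Condition on the seed of the policy, and consider the event that exactly $l$ incentivized actions occur before $t_y$. On this event, $(\xi_0,x_1,\xi_1,\dots,x_l,\xi_l)$ has density
\[
\prod_{j=1}^lu(x_j)\,\exp\Big(-\int_{x<y}u(x)\,dx\Big)
\]
with respect to Lebesgue measure on $x_1<\dots<x_l$ times the product law of the seeds. This density is a function of the $x_j$ and of the reports at time $t_y$. It therefore cancels when we condition on them.

So, given $\G_{t_y}$, the seeds $\xi_0,\dots,\xi_l$ are independent, and each has its prior law conditioned on its own report. This proves the first claim. It also shows that the cross terms vanish in the error:
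\[
\E(z(y)-\hat z(y))^2=\varepsilon_0(y)+\E\sum_{x_j<y}\big(\langle k_y,a_j\rangle-p_j(y)\big)^2 .
\]
Each summand is a function of $(x_j,\xi_j)$, and $\xi_j$ is independent of everything that determined $x_j$. Compensating the sum gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:tag}}\label{app:tag}

Suppose that $\|G_0\|<1$ and fix a policy. The isometry and the moment assumption give $\E\|\lambda\|^2<\infty$, so all expectations below are finite. We write $\doteq$ for equality up to a constant that does not depend on the policy.

Let $\lambda^{(t)}=a_0+\sum_{t_{x_j}\le t}a_j$, and consider $\frac12\langle\lambda^{(t)},Q_t\lambda^{(t)}\rangle$. Its initial value does not depend on the policy, and its final value is $\frac12\langle\lambda,Q\lambda\rangle$. By Lemma~\ref{lem:ric}, between actions it decreases at rate $\frac12\sum_iz(i,t)^2$. Averaged over the fresh seed, an action at $x$ raises it by $z(x)+\nu_0(x)$, where
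\[
\nu_0(x)=\tfrac12\E\langle a_x,Q_{t_x}a_x\rangle=\tfrac12\E\langle a_x,Qa_x\rangle+\tfrac12\int_{y>x}\E\langle k_y,a_x\rangle^2\,dy .
\]
Taking expectations and subtracting the control cost gives
\[
R(u)\doteq\E\langle\nu_0,u\rangle-\tfrac12\E\|u-z\|^2 .
\]

By Lemma~\ref{lem:post}, $\E\|u-z\|^2=\E\|u-\hat z\|^2+\E\|z-\hat z\|^2$, and the last term is affine in $u$. Since $\varepsilon(x,y)=\E\langle k_y,a_x\rangle^2-\E\,p_x(y)^2$, we have $\nu_0(x)-\frac12\int_{y>x}\varepsilon(x,y)\,dy=\nu(x)$. Hence
\[
R(u)\doteq\E\langle\nu,u\rangle-\tfrac12\E\|u-\hat z\|^2 .
\]
Next, $\E\hat z(y)=\E z(y)=\langle k_y,\E a_0\rangle+\E\int_{x<y}\langle k_y,m_x\rangle u(x)\,dx$. By Eq.~\eqref{eq:g}, this gives $\E\langle g,\hat z\rangle\doteq\E\langle g-\nu,u\rangle$. Therefore
\[
R(u)\doteq\E\langle g,u-\hat z\rangle-\tfrac12\E\|u-\hat z\|^2\doteq-\tfrac12\E\|u-g-\hat z\|^2 .
\]

It remains to check that $u^*=g+\hat z$ is a policy. It is nonnegative by Lemma~\ref{lem:ric}. Let $u^{(l)}$ be $u^*$ switched off after $l$ actions. The forecasts have uniformly bounded second moments, so $\sup_y\E\,u^{(l)}(y)^2<\infty$. Split $\sum_{x_j<y}p_j(y)$ into its compensator and a martingale. This gives
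\[
\E\,u^{(l)}(y)^2\le c_0\Big(1+\int_{x<y}\E\,u^{(l)}(x)^2\,dx\Big),
\]
with $c_0$ independent of $l$ and $y$. By Gronwall's inequality, $\E\|u^{(l)}\|^2$ is bounded uniformly in $l$. So the process does not explode, and $\E\|u^*\|^2<\infty$ by monotone convergence. Thus $u^*$ is optimal and the constant is $V^*$.

Finally, suppose that $\|G_0\|>1$. The kernel of $G_0$ is symmetric and nonnegative, so some deterministic $u\ge0$ has $\langle u,G_0u\rangle>\|u\|^2$. Keeping only pairs of distinct incentivized cascades in $\langle\lambda,Q\lambda\rangle$ gives
\[
R(su)\ge\tfrac{s^2}2\big(\langle u,G_0u\rangle-\|u\|^2\big),
\]
which tends to infinity with $s$. \qed

\end{document}
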